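# Spectrum Homogenization: Optimal Spectral Maps and Universal One-Step Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

In Su's isotropic curvature model, the best update of a weight matrix keeps the singular vectors of the gradient and replaces its singular values $\sigma_i$ by step lengths $q_i$. We determine which replacements can occur. For every convex penalty, rotation-invariant input law, width $n$ and gradient, there is a map $f$, the generalized inverse of an odd operator monotone function, such that
$$\Big(1-\frac{3}{\min(i,\,n+1-i)}\Big)q_i\le f(\sigma_i)\le q_i\qquad\text{for all } i.$$
The order of the error is sharp. Conversely, for any gradient, each such map is exactly optimal for some penalty or is a limit of maps that are.

We then show that one simple family of updates serves all penalties at once. Under Su's growth assumption, tuned spectral clipping earns at least $1-1/e$ of the optimal gain. Muon's Newton–Schulz iteration, with a tuned number of steps, also earns a fraction independent of the penalty, gradient and width. In contrast, the gradient, its exact polar factor and every other power of its spectrum can simultaneously earn only an $O(n^{-1/10})$ fraction.

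## 1. The Shape and the Value of an Optimal Matrix Update

Muon (Jordan et al., 2024) pushes the singular values of a matrix update toward a common value. Related methods clip them or raise them to a power. Each of these choices applies a scalar map to the spectrum. We ask which maps a loss model can select, and whether one family of maps performs well whatever the curvature.

Let $G\in\mathbb R^{m\times n}$ be a nonzero gradient. The model of Su (2025) assigns to an update $Q$ the cost and gain
$$C(Q)=\mathbb E\,H(\|Q\zeta\|_2),\qquad \Gamma(Q)=\langle G,Q\rangle-C(Q),\qquad V=\sup_Q\Gamma(Q),\tag{1}$$
where $\zeta$ is uniform on the unit sphere of $\mathbb R^n$. A *penalty* $H$ is a finite, convex, nondecreasing function on $[0,\infty)$ with $H(0)=0$. We call it *superquadratic* if $s\mapsto H(\sqrt s)$ is convex. This is the growth condition in Su's Assumption 3.2.

An input $R\zeta$ with an independent random radius replaces $H(r)$ by $\mathbb EH(rR)$ (Xu, 2026). This average, when finite, is again a penalty, and it inherits the growth conditions used below. Our bounds therefore cover every rotation-invariant input law with finite cost.

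**What is known about the optimal update?** For superquadratic penalties, Su (Thm. 1) shows that an optimal update preserves the order of the singular values and shrinks their ratios. Su also works out the quadratic and quartic penalties and shows that a sufficiently strong kink makes the polar factor optimal. The right amount of homogenization in general is left open (Sec. 3.3).

Xu (2026) characterizes exact optimality of the polar factor, and Zeng (2026, Thm. 3.1) estimates the slope it requires. Zeng (Thms. E.1, G.1 and I.1) also computes limiting gains and block lengths for hinge penalties, when the slope diverges and the spectrum converges. These results concern a prescribed update or a particular penalty. For general penalties, we know of no earlier description of the optimal spectrum beyond Su's two monotonicity properties.

**Which spectral maps can be optimal?** Su's two properties allow every increasing concave map, including $\sigma\mapsto\sqrt\sigma$. Theorem 3.1 shows that the model is far more rigid. Its optimal maps are the inverses of
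$$F(q)=\int\frac{q}{1-tq^2}\,\mu(dt),\qquad \mu\ge0,$$
which are the odd operator monotone functions of Löwner (1934). The theorem holds at finite width with explicit constants, and it assumes nothing about rank or conditioning. Apart from the polar map, these maps are linear near zero. They homogenize by saturating at a ceiling.

**How much gain can one family secure?** The measure $\mu$ depends on the penalty, which is hard to measure in a network. Theorem 4.2 shows that two tuned scalars suffice up to a constant factor. One is the step size. The other is a clipping level or a number of Newton–Schulz steps.

Jiang et al. (2026) study spectral clipping as an optimizer, and Pethick et al. (2026, App. B.3) observe its resemblance to finite Newton–Schulz maps. Shulgin et al. (2026) analyze the latter on quadratics. The new point here is a comparison with the best of all matrices, uniform over superquadratic penalties.

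**Stopping Newton–Schulz early can beat every power map by a polynomial factor.** Take $m=n=k^2$, $H(r)=r^{2k}$, and
$$\sigma_1=k^{2/3},\qquad \sigma_2=\dots=\sigma_k=1,\qquad \sigma_{k+1}=\dots=\sigma_n=1/k.\tag{2}$$
A good update gives the first $k$ directions similar lengths and keeps the rest short. The power maps $\sigma^\gamma$, studied by Shumaylov et al. (2026), cannot do both. A small exponent amplifies the many weak directions, and a large one spends the step on the first direction. Every exponent earns $O(n^{-1/10})V$, whereas a suitably stopped Newton–Schulz iteration earns a constant fraction of $V$.

Section 2 derives the stationarity equations, Section 3 classifies their solutions, and Section 4 bounds the gains. Section 5 discusses scope. The appendices contain the remaining proofs.

## 2. What Does Optimality Require of the Step Lengths?

Let $Q\ne0$ maximize $\Gamma$. Write $\sigma_1\ge\dots\ge\sigma_n$ and $q_1\ge\dots\ge q_n$ for the singular values of $G$ and $Q$, padded with zeros if $m<n$.

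The cost depends only on the $q_i$ and is nondecreasing in each. Hence $Q$ attains equality in von Neumann's inequality $\langle G,Q\rangle\le\sum_i\sigma_iq_i$. Equality holds only if $G$ and $Q$ have a common ordered singular value decomposition (see Lewis and Sendov, 2005). For a scalar map $f$, we write $f(G)$ for the matrix with these singular vectors and with lengths $f(\sigma_i)$.

Put $a_i=q_i^2$, $Y=\sum_ja_j\zeta_j^2$ and $\psi(s)=H'(\sqrt s)/\sqrt s$, where $H'$ is the left derivative. Suppose that the $a_i$ are not all equal, so that $Y$ is atomless, or that $H$ is differentiable. Then $H$ is almost surely differentiable at $\sqrt Y$. Since $H$ is locally Lipschitz, we may differentiate under the expectation. This gives $\sigma_i=0$ when $q_i=0$, and otherwise
$$\sigma_i=q_iw_i,\qquad w_i=\mathbb E[\zeta_i^2\psi(Y)].\tag{3}$$
Conversely, by convexity, an aligned matrix satisfying these equations is a maximizer.

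**The weights are averages of conditional variances.** For a superquadratic penalty, $\psi$ is nondecreasing. Thus $\psi(s)=\int\mathbf 1\{s>y\}\,\lambda(dy)$ for a positive measure $\lambda$ on $[0,\infty)$. Write $\zeta=g/\|g\|_2$ with $g$ standard Gaussian. Independence of radius and direction gives
$$w_i=\frac1n\int\mathbb E\Big[g_i^2\,\mathbf 1\Big\{\sum_j(a_j-y)g_j^2>0\Big\}\Big]\lambda(dy).\tag{4}$$
Multiplying the $\chi_1^2$ density by its argument gives the $\chi^2_3$ density. Consequently, for any form $X=\sum_jd_jg_j^2$ and an independent standard exponential variable $\xi$,
$$\mathbb E[g_i^2\mathbf 1\{X>0\}]=\Pr(X+2d_i\xi>0).\tag{5}$$
Equations (4) and (5) give $w_1\ge\dots\ge w_n$, which recovers Su's homogenization theorem. The next section identifies how $w_i$ depends on $a_i$.

## 3. The Optimal Spectral Map for a Given Penalty

Let $0<c\le\infty$, and let $\mu$ be a finite positive measure on $[0,c^{-2}]$. We allow $\mu=0$ when $c<\infty$. Define
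$$K(a)=\int\frac{\mu(dt)}{1-ta},\qquad F(q)=qK(q^2),\qquad f(\sigma)=\sup\{q\in[0,c):F(q)\le\sigma\}.\tag{6}$$
We call $f$ a *Löwner map* with ceiling $c$. By Löwner's representation, the functions $F$ are exactly the odd operator monotone functions on $(-c,c)$ (Bhatia, 1997, Ch. V). Our proofs use only (6). Write
$$\ell_i=\min(i,\,n+1-i).$$

**Theorem 3.1 (Classification of optimal updates).**

(a) *For every penalty, every $G\neq0$ and every nonzero maximizer of $\Gamma$, there is a Löwner map $f$ such that*
$$\Big(1-\frac3{\ell_i}\Big)q_i\le f(\sigma_i)\le q_i\qquad(1\le i\le n).\tag{7}$$
*For a superquadratic penalty, the constant $3$ can be replaced by $2$.*

(b) *Let $f$ be a Löwner map with $F(q)\to\infty$ as $q\uparrow c$. For every $G\ne0$, some superquadratic penalty has $f(G)$ as its unique maximizer. Every other Löwner map is a pointwise limit of such maps on $(0,\infty)$.*

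(c) *There is a constant $c_0>0$ with the following property. For every odd $n\ge5$, there are a superquadratic penalty, a gradient and a maximizer such that every Löwner map satisfies $|f(\sigma_i)/q_i-1|\ge c_0/\ell_i$ at one of the three middle indices.*

**Reading the update from the measure.** Several familiar updates are Löwner maps.

| Update | $f(\sigma)$ | $c$ | $\mu$ |
|---|---|---|---|
| Gradient | $\sigma$ | $\infty$ | $\delta_0$ |
| Polar factor | $1$ | $1$ | $0$ |
| Clipping | $\min(\sigma,1)$ | $1$ | $\delta_0$ |
| Soft clipping | $\sigma/\sqrt{1+\sigma^2}$ | $1$ | arcsine law on $[0,1]$ |
| Zeng's Gaussian hinge limit, rescaled | $2\sigma/(1+\sqrt{1+4\sigma^2})$ | $1$ | $\delta_1$ |

All of them are close to clipping. Let $\mu$ have mass $M>0$. Then $Mq\le F(q)\le Mq/(1-q^2/c^2)$. The number $\gamma_0=(\sqrt5-1)/2$ satisfies $\gamma_0=1-\gamma_0^2$, so
$$\gamma_0\min(\sigma/M,c)\le f(\sigma)\le\min(\sigma/M,c).$$
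In particular, no power $\sigma^\gamma$ with $0<\gamma<1$ is a Löwner map.

The one-sided form of (7) also controls the gain.

**Corollary 3.2 (Gain of the Löwner update).** *For a superquadratic penalty, put $k=\|G\|_F^2/\|G\|_{\rm op}^2$. The map in Theorem 3.1(a) satisfies*
$$\Gamma(f(G))\ge\Big(1-\frac{8(2+\log k)}{k}\Big)V.$$

The growth exponent of the penalty limits the total amount of homogenization.

**Proposition 3.3 (Total homogenization).** *Let $n\ge2$ and $p\ge2$. Suppose that $H$ is differentiable, $H'(r)/r$ is nondecreasing and $H'(r)/r^{p-1}$ is nonincreasing. Every nonzero maximizer satisfies*
$$q_i=\frac{\eta\,\sigma_i}{1+\delta_i},\qquad \delta_1\ge\dots\ge\delta_n=0,\qquad\sum_i\delta_i\le p-2$$
*for some $\eta>0$.*

### Proof outline for Theorem 3.1

**Conditioning a Gaussian vector produces a resolvent.** Conditioning on $X>0$ should resemble tilting by $e^{hX/2}$, which changes the variance of $g_i$ to $(1-hd_i)^{-1}$. This idea is classical for sums of identically distributed terms (Diaconis and Freedman, 1988), and Zeng (Sec. 3) uses the same tilt to estimate probabilities. We need a version that is uniform over all coefficients, however rare the event.

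**Lemma 3.4 (Conditional variances).** *Let $n\ge5$, $d_1\ge\dots\ge d_n$ and $X=\sum_jd_jg_j^2$. There is a finite positive measure $\omega$ on $\{h\ge0:hd_3<1\}$, depending measurably on the $d_j$, such that for all $i\ge3$,*
$$\Big(1-\frac2{\ell_i}\Big)\int\frac{\omega(dh)}{1-hd_i}\le\mathbb E[g_i^2\mathbf 1\{X>0\}]\le\int\frac{\omega(dh)}{1-hd_i}.$$

**A sum rule bounds all errors at once.** After we condition on two angles, $X$ has a log-concave density. Log-concavity makes the resolvent an upper bound in every coordinate. An exact identity then shows that the relative errors add up to at most $2$. Since the errors increase toward both ends of the spectrum, the $i$th is at most $2/\ell_i$.

**Mixing resolvents gives the Löwner class.** In (4) we have $d_i=a_i-y$, so $(1-hd_i)^{-1}$ is a positive multiple of $(1-ta_i)^{-1}$ for some $t\ge0$. Integration over $h$ and $y$ produces the kernel $K$ in (6). For the converse, an explicit penalty has a determinant as its cost, and its derivative is exactly a resolvent.

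## 4. Gain Guarantees for Clipping and Newton–Schulz Iterations

Theorem 3.1 says little about the first few directions, which may carry most of the gain. To obtain a guarantee for every gradient, we compare costs directly. Put $\rho=1-1/e$.

**Theorem 4.1 (Two norms control the cost).** *If $\|Z\|_F\le\|Q\|_F$ and $\|Z\|_{\rm op}\le\|Q\|_{\rm op}$, then*
$$C(\sqrt\rho\,Z)\le C(Q)$$
*for every superquadratic penalty. No larger constant works at all widths.*

Moment estimates of this type, with unspecified constants, are classical (for example, Gluskin and Kwapień, 1995). Hallman (2024) studies extremal tails of Gaussian quadratic forms under related norm constraints. Theorem 4.1 gives the sharp constant and holds for all superquadratic penalties at once.

**Theorem 4.2 (Universal gains).** *Let $H$ be any superquadratic penalty and let $G\ne0$.*

(a) *The clipped updates, with lengths $\eta\min(\sigma_i/\lambda,1)$, have supremal gain at least $(1-1/e)V$ over $\eta\ge0$ and $\lambda>0$.*

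(b) *Let $\Phi$ be an odd polynomial with $\Phi'(0)>1$ that maps $(0,b]$ into itself for some $b\ge1$. There is $c_\Phi>0$, depending only on $\Phi$, such that*
$$\sup_{\eta\ge0,\ T\in\{0,1,2,\dots\}}\Gamma\big(\eta\,\Phi^{\circ T}(G/\|G\|_F)\big)\ge c_\Phi V.$$
*For the cubic iteration $\Phi(x)=(3x-x^3)/2$, one may take $c_\Phi=1/4$.*

(c) *In example (2), every update with lengths $\eta\sigma_i^\gamma$ has gain at most $O(n^{-1/10})V$, uniformly over $\eta\ge0$ and $\gamma\in\mathbb R$.*

Part (b) includes Muon's polynomial $3.4445x-4.7750x^3+2.0315x^5$, which is positive and below $1.21$ on $(0,1.25]$. Part (c) includes the polar factor ($\gamma=0$) and the gradient ($\gamma=1$).

### Why clipping competes with every matrix

Fix $Q\ne0$ and put $M=\|Q\|_{\rm op}$. We maximize $\langle G,Z\rangle$ under the two constraints of Theorem 4.1. By von Neumann's inequality, we may align $Z$ with $G$.

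If $M^2\operatorname{rank}G\le\|Q\|_F^2$, take $z_i=M$ wherever $\sigma_i>0$ and $z_i=0$ elsewhere. Otherwise choose $s>0$ so that $z_i=\min(s\sigma_i,M)$ satisfies $\sum_iz_i^2=\|Q\|_F^2$. Each $z_i$ maximizes $\sigma_iz-z^2/(2s)$ on $[0,M]$, and summing over $i$ proves optimality.

In both cases $Z$ is a clipped update, which can be written with $\lambda\le\sigma_1$. It satisfies $\langle G,Z\rangle\ge\langle G,Q\rangle$.

Now let $Z'$ be any aligned matrix with $\beta z_i\le z_i'\le z_i$, where $0<\beta\le1$. Superquadratic growth gives $C(\theta W)\le\theta^2C(W)$ for $0\le\theta\le1$. Taking $\theta=\sqrt\rho\,\beta$ and using Theorem 4.1, we obtain
$$\Gamma(\rho\beta Z')\ge\rho\beta^2\langle G,Z\rangle-\rho\beta^2C(\sqrt\rho\,Z')\ge\rho\beta^2\,\Gamma(Q).\tag{8}$$
The case $\beta=1$ proves part (a). Appendix D shows that a stopped Newton–Schulz iteration meets the same condition with $\beta$ depending only on $\Phi$.

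## 5. Discussion

**What does the model say about Muon?** The model supports a finite iteration more strongly than it supports exact orthogonalization. Stopping early leaves the weak directions in a linear regime and caps the strong ones. By Theorem 3.1, this is the shape of every optimal update away from the ends of the spectrum.

The model calls for a low ceiling only when the penalty is steep. Su's Figure 1 reports growth exponents such as $2.39$ and $2.50$. If the hypotheses of Proposition 3.3 hold with $p=2.5$, the $i$th optimal length differs from a gradient step by a factor of at most $1+1/(2i)$. Mild superquadratic growth with isotropic inputs therefore cannot explain the flattening of a broad spectrum.

**Which assumptions can be relaxed?** Zeng (Sec. 5) finds anisotropic inputs and orientation-dependent costs in trained layers. Our results extend to two such settings.

- For inputs $\Sigma^{1/2}R\zeta$ and penalty $H(\|A^{1/2}Qx\|_2)$, with $A$ and $\Sigma$ positive definite, substitute $\widetilde Q=A^{1/2}Q\Sigma^{1/2}$. Every result then applies to the gradient $A^{-1/2}G\Sigma^{-1/2}$.
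- If any differentiable convex cost $\Psi(Q)$ is added, an optimal $Q$ also maximizes (1) for the gradient $G-\nabla\Psi(Q)$. When this residual is nonzero, Theorem 3.1(a) describes $Q$ in terms of it.

**What remains open?** The constant $1-1/e$ is sharp in Theorem 4.1, but we do not know the best constant in Theorem 4.2(a). The gain guarantees require superquadratic growth, which excludes the linear hinge, although Theorem 3.1(a) covers it. All results concern one step with tuned parameters. They do not establish a speedup over a training run.

**Research disclosure.** An AI system developed the arguments and wrote this paper. No experiments were run, and no proof relies on machine computation.

## Guide to the Appendices

**The shape of the optimum (A–B).** Appendix A proves Lemma 3.4. Appendix B proves Theorem 3.1, Corollary 3.2 and Proposition 3.3.

**The gain of a fixed family (C–D).** Appendix C proves Theorem 4.1. Appendix D completes the proof of Theorem 4.2. These two appendices are independent of the first two.

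## A. Gaussian Variances Under a Quadratic Constraint

We prove Lemma 3.4. We use Prékopa's theorem (1973), which states that integrating a log-concave function over some of its variables leaves a log-concave function. In particular, convolutions and survival functions of log-concave densities are log-concave.

**A repeated largest coefficient gives a log-concave density.** Consider $b(g_1^2+g_2^2)+\sum_{j\ge3}b_jg_j^2$ with $0<b_j\le b$. The first term is exponential, so the density at $u\ge0$ is proportional to
$$e^{-u/(2b)}\int\mathbf 1\Big\{\sum_{j\ge3}b_jx_j^2\le u\Big\}\exp\Big(-\frac12\sum_{j\ge3}(1-b_j/b)x_j^2\Big)dx.$$
The integrand is jointly log-concave in $(u,x)$. Hence the density is log-concave. Mukerjee and Ong (2013, Thm. 1) prove the closely related statement for the distribution function of any positive combination.

**Two angles create the repetitions.** Let $\Theta$ consist of the polar angles of $(g_1,g_2)$ and $(g_{n-1},g_n)$. Given $\Theta$, the law of $X$ is that of $\widetilde X=\sum_j\tilde d_j\tilde g_j^2$, where $\tilde g$ is standard Gaussian and
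$$\tilde d_1=\tilde d_2\in[d_2,d_1],\qquad \tilde d_{n-1}=\tilde d_n\in[d_n,d_{n-1}],\qquad \tilde d_j=d_j\ \text{ otherwise}.$$
Write $S(u)=\Pr(\widetilde X>u)$. By (5),
$$\mathbb E[g_i^2\mathbf 1\{X>0\}]=\mathbb E_\Theta\,\mathbb E_\xi S(-2d_i\xi).\tag{9}$$
For $i\ge3$, angles with $\tilde d_1\le0$ contribute zero, since then $\widetilde X\le0$ and $d_i\le0$.

Fix angles with $\tilde d_1>0$. The preceding paragraph applies to the positive terms of $\widetilde X$, and also to the negative terms if there are any. Thus $S$ is positive and log-concave on $\mathbb R$.

**The errors are nonnegative and monotone.** Let $-h/2$ be the right derivative of $\log S$ at zero, so that $h\ge0$. The function $R(u)=e^{hu/2}S(u)/S(0)$ is log-concave with maximum $R(0)=1$. Define
$$v(d)=\frac{\mathbb ES(-2d\xi)}{S(0)},\qquad\varepsilon(d)=1-(1-hd)v(d).$$
If $hd\ge1$, then $\varepsilon(d)\ge1$. If $hd<1$, a change of variable gives
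$$\varepsilon(d)=1-\mathbb E\,R\Big(\frac{-2d\xi}{1-hd}\Big)\in[0,1).$$
In this range, $d/(1-hd)$ is increasing and has the sign of $d$. Hence $\min(\varepsilon,1)$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$.

**The errors sum to at most two.** By (5), $v(\tilde d_j)=\mathbb E[\tilde g_j^2\mid\widetilde X>0]$. The event depends only on the direction of $\tilde g$, so $\sum_jv(\tilde d_j)=n$. Therefore
$$\sum_j\varepsilon(\tilde d_j)=h\,\mathbb E[\widetilde X\mid\widetilde X>0]=h\int_0^\infty e^{-hu/2}R(u)\,du\le2.$$

Let $3\le i\le n-2$. If $d_i\ge0$, each of the first $i$ terms is at least $\min(\varepsilon(d_i),1)$. If $d_i<0$, the same holds for the last $n+1-i$ terms. Since $\ell_i\ge3$, we conclude that $\varepsilon(d_i)\le2/\ell_i<1$. In particular, $hd_3<1$.

Finally, the inner expectation in (9) equals $S(0)(1-\varepsilon(d_i))/(1-hd_i)$. Let $\omega$ be the law of $h$ weighted by $S(0)$. It depends measurably on the coefficients, because $h$ is a limit of measurable difference quotients. The upper bound follows for all $i\ge3$, and the lower bound follows for $3\le i\le n-2$. For the last two indices the lower bound is trivial. ∎

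## B. Proof of the Classification

### B.1 Every maximizer follows a Löwner map

If all $q_i$ equal $c$, take $\mu=0$. Otherwise (3) applies, and $q_i=0$ implies $\sigma_i=0$. If $n\le4$ or $q_3=0$, then $\ell_i\le2$ whenever $q_i>0$. A linear map with small slope then satisfies (7), even with the constant $2$.

In the remaining case we construct a measure $\mu$ on $[0,1/a_3)$ with $K(a_3)<\infty$ such that, whenever $q_i>0$,
$$w_i\le K(a_i)\quad(i\ge3),\qquad (1-3/\ell_i)K(a_i)\le w_i\quad(\ell_i\ge3).\tag{10}$$

**Superquadratic penalties.** Apply Lemma 3.4 inside (4), with $d_j=a_j-y$. We have
$$1-hd_i=(1+hy)(1-ta_i),\qquad t=\frac{h}{1+hy}\in[0,1/a_3).$$
Let $\mu$ be the image of $n^{-1}(1+hy)^{-1}\omega_y(dh)\lambda(dy)$ under $t$. Then (10) holds with $2$ in place of $3$. In particular, $K(a_3)\le3w_3<\infty$.

**General penalties.** Now write $H'(\sqrt s)=\int\mathbf 1\{s>y\}\lambda(dy)$. Put $A=\sum_ja_jg_j^2$ and $\kappa_n=1/\mathbb E\|g\|_2$. Separating radius and direction gives
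$$w_i=\kappa_n\,\mathbb E[g_i^2H'(\sqrt Y)A^{-1/2}].$$
For $u>0$, define
$$m_i(y,u)=\mathbb E[g_i^2e^{-uA/2}\mathbf 1\{Y>y\}],\qquad \nu(dy,du)=\kappa_n(2\pi u)^{-1/2}\lambda(dy)\,du.$$
The gamma integral yields
$$\int m_i\,d\nu=w_i,\qquad\int u\,m_i\,d\nu=\kappa_n\,\mathbb E[g_i^2H'(\sqrt Y)A^{-3/2}].\tag{11}$$

We claim that, for $i\ge3$,
$$a_i\int u\,m_i\,d\nu\le\frac{w_i}{i-1}.\tag{12}$$
Let $r$ be the length of $(g_1,\dots,g_i)$. Condition on the direction of this vector and on the other coordinates. Because the $a_j$ are ordered, $Y$ is nondecreasing in $r$ and $A\ge a_ir^2$. Also, $r/\sqrt A$ is nondecreasing in $r$.

Under the weight $g_i^2H'(\sqrt Y)A^{-1/2}$, the conditional density of $r$ is therefore the $\chi_{i+1}$ density times a nondecreasing function. The weighted mean of $a_i/A\le r^{-2}$ is then at most $\mathbb E\chi_{i+1}^{-2}=1/(i-1)$. This proves (12).

Rescaling the Gaussian coordinates gives
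$$m_i=\frac{D_u}{1+ua_i}\,\mathbb E\Big[g_i^2\mathbf 1\Big\{\sum_jd_jg_j^2>0\Big\}\Big],\qquad d_j=\frac{a_j-y}{1+ua_j},\qquad D_u=\prod_j(1+ua_j)^{-1/2}.$$
The $d_j$ are ordered, so Lemma 3.4 applies. This time
$$(1+ua_i)(1-hd_i)=(1+hy)(1-ta_i),\qquad t=\frac{h-u}{1+hy}\in[-u,1/a_3).$$
With $t_+=\max(t,0)$ and $i\ge3$,
$$\frac1{1-ta_i}\le\frac1{1-t_+a_i}\le\frac{1+ua_i}{1-ta_i}.$$

Let $\mu$ be the image of $D_u(1+hy)^{-1}\omega_{y,u}(dh)\,\nu(dy,du)$ under $t_+$. The upper bound in the lemma gives $w_i\le K(a_i)$. For $\ell_i\ge3$, its lower bound together with (11) and (12) gives
$$(1-2/\ell_i)K(a_i)\le\int(1+ua_i)m_i\,d\nu\le\frac{i}{i-1}\,w_i.$$
At $i=3$ this shows that $K(a_3)<\infty$. Since $(1-2/\ell_i)(1-1/i)\ge1-3/\ell_i$, we obtain (10).

**Inverting the kernel.** The measure $\mu$ is finite because $K(0)\le K(a_3)$. It is nonzero because $G\ne0$ forces $\psi(Y)>0$ with positive probability, so that $w_3>0$. Take the ceiling $c=q_3$.

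For $i\le2$ we have $f(\sigma_i)\le c\le q_i$. For $i\ge3$ we have $\sigma_i\le F(q_i)$, and strict monotonicity of $F$ gives $f(\sigma_i)\le q_i$.

The lower bound needs proof only when $q_i>0$ and $\beta=1-3/\ell_i>0$. Then $\beta q_i<c$ and
$$F(\beta q_i)\le\beta q_iK(a_i)\le q_iw_i=\sigma_i.$$
Hence $f(\sigma_i)\ge\beta q_i$. In the superquadratic case the same argument applies with $\beta=1-2/\ell_i$. ∎

### B.2 Every Löwner map occurs

Suppose $F(q)\to\infty$ as $q\uparrow c$. Put $Q=f(G)$, so that $q_1<c$ and $\sigma_i=q_iK(a_i)$. For $t\in[0,c^{-2}]$, evaluating a Gaussian integral in polar coordinates gives
$$\mathbb E(1-tY)^{-n/2}=\prod_j(1-ta_j)^{-1/2}=:\Delta_t.$$
Differentiating in $a_i$, we obtain
$$\mathbb E[\zeta_i^2(1-tY)^{-n/2-1}]=\frac{\Delta_t}{n(1-ta_i)},$$
which also holds at $t=0$. Define
$$\psi(s)=n\int\big(1-t\min(s,a_1)\big)^{-n/2-1}\Delta_t^{-1}\mu(dt),\qquad H(r)=\int_0^rx\,\psi(x^2)\,dx.$$
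The function $\psi$ is positive, continuous, bounded and nondecreasing. Thus $H$ is a superquadratic penalty, and its cost is strictly convex. Since $Y\le a_1$, its weights are $w_i=K(a_i)$. So (3) holds, and $Q$ is the unique maximizer.

If $F$ is bounded, then $c<\infty$. Add an atom of mass $\epsilon$ at $c^{-2}$ to obtain a map $f_\epsilon\le f$ of the preceding kind. For $\sigma>0$ and $q<f(\sigma)$ we have $F(q)<\sigma$, so $f_\epsilon(\sigma)\ge q$ for small $\epsilon$. Hence $f_\epsilon\to f$ on $(0,\infty)$. ∎

### B.3 The order of the error is sharp

Let $n=2k+1$ with $k\ge2$, and let $H(r)=(r^2-4)_+/2$. Take $a_i=5$ for $i\le k$, $a_{k+1}=4$, and $a_i=1$ for $i\ge k+2$. Define $G$ by (3), so that $Q=\operatorname{diag}(\sqrt{a_i})$ is a maximizer.

The three weights are proportional to the conditional variances $v_+$, $1$ and $v_-$ of the coordinates given
$$X=\sum_{i\le k}g_i^2-3\sum_{i\ge k+2}g_i^2>0.$$
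Independence of radius and direction gives $v_++v_-=2$. The term $g_1^2+g_2^2$ is exponential with mean $2$, so memorylessness gives
$$k(v_+-3v_-)=\mathbb E[X\mid X>0]\ge2.$$
Thus $v_+=\frac32+\epsilon$ and $v_-=\frac12-\epsilon$ with $\epsilon\ge1/(2k)$. By convexity of $1/v$,
$$\frac{3}{4v_+}+\frac1{4v_-}\ge1+\frac{2\epsilon}3\ge1+\frac1{3k}.\tag{13}$$

Suppose that a Löwner map has relative error at most $\delta\le1/100$ at the three middle indices, which we label $+,0,-$. Its values there satisfy $\hat q_+>\hat q_0>\hat q_-$. Hence $\mu\neq0$, $F(\hat q_+)\le\sigma_+$, and equality holds at the other two points.

Cauchy--Schwarz gives $KK''\ge2(K')^2$, so $1/K$ is concave. Therefore
$$\frac{\hat q_0}{\sigma_0}\ge\vartheta\,\frac{\hat q_+}{\sigma_+}+(1-\vartheta)\frac{\hat q_-}{\sigma_-},\qquad\vartheta=\frac{\hat q_0^2-\hat q_-^2}{\hat q_+^2-\hat q_-^2}=\frac34+O(\delta).$$
This bounds the left side of (13) by $1+O(\delta)$, with an absolute constant. Hence $\delta\ge c_0/k$. Since $\ell_i\ge k$ at these indices, part (c) follows. ∎

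### B.4 Proof of Corollary 3.2

If all $q_i$ are equal, then $f(G)=Q$. Otherwise put $L=\langle G,Q\rangle$ and $p_i=\sigma_iq_i/L$.

For $0\le\theta<1$, optimality gives $\theta L-\theta^2C(Q)\le L-C(Q)$. Dividing by $1-\theta$ and letting $\theta\uparrow1$ yields $2C(Q)\le L$. Thus $L\le2V$.

The ordering of the $w_i$ gives $L\ge\|G\|_F^2/w_1=k\sigma_1q_1$. So the $p_i$ are nonincreasing, sum to one, and are at most $1/k$. Since $C(f(G))\le C(Q)$,
$$V-\Gamma(f(G))\le2L\sum_i\frac{p_i}{\ell_i}\le4L\sum_i\frac{p_i}i\le8V\,\frac{2+\log k}{k}.$$
The last step splits the sum at $i=k$. ∎

### B.5 Proof of Proposition 3.3

Take $\eta=1/w_n$ and $\delta_i=w_i/w_n-1$. By Section 2, it remains to prove
$$\sum_{i<n}w_i\le(n+p-3)\,w_n.$$

Put $s=(p-2)/2$ and $U=1-\zeta_n^2\sim\mathrm{Beta}(\frac{n-1}2,\frac12)$. Condition on the direction of $(\zeta_1,\dots,\zeta_{n-1})$, which is independent of $U$. Then $Y$ is nondecreasing in $U$, while $Y/U$ is nonincreasing. Hence
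$$\psi(Y)U^{-s}=\psi(Y)Y^{-s}\,(Y/U)^s$$
is nonincreasing in $U$.

Weighting by $U^s$ changes the law of $U$ to $\mathrm{Beta}(\frac{n+p-3}2,\frac12)$. Under this law, the increasing function $U-(n+p-3)(1-U)$ has mean zero. Its product with a nonincreasing function therefore has nonpositive mean. Thus
$$\mathbb E[U\psi(Y)]\le(n+p-3)\,\mathbb E[(1-U)\psi(Y)],$$
which is the required inequality. ∎

## C. The Sharp Comparison of Costs

We prove Theorem 4.1. By rescaling $H$, we may assume $\|Q\|_{\rm op}=1$. Put $k=\|Q\|_F^2\in[1,n]$ and $\theta=k/n$. If $k=n$, then $\|Q\zeta\|_2=1\ge\|Z\zeta\|_2$ and we are done. Assume $k<n$.

**Reduction to two beta laws.** Increase the $n$ squared singular values of $Z$ to numbers $a_j'\le1$ with sum $k$. Take independent $\beta_j\sim\mathrm{Beta}(a'_j/2,(1-a'_j)/2)$, interpreted as constants when $a_j'\in\{0,1\}$.

The variables $\beta_jg_j^2$ and $(1-\beta_j)g_j^2$ are independent chi-squares with $a_j'$ and $1-a_j'$ degrees of freedom. Hence
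$$B=\sum_j\beta_j\zeta_j^2\sim\mathrm{Beta}\Big(\frac k2,\frac{n-k}2\Big),\qquad\mathbb E[B\mid\zeta]=\sum_ja'_j\zeta_j^2.$$
On the other side, put $\alpha=(k-1)/(n-1)$. In the singular basis of $Q$,
$$Y_0=\mathbb E\big[\|Q\zeta\|_2^2\mid\zeta_1^2\big]=\alpha+(1-\alpha)\zeta_1^2.$$
Both $B$ and $Y_0$ have mean $\theta$.

The function $H(\sqrt s)$ is a mixture of hinges $(s-y)_+$. By Jensen's inequality on both sides, it suffices to show that
$$D(y)=\mathbb E(\rho B-y)_+-\mathbb E(Y_0-y)_+\le0\qquad(0\le y\le1).$$
We have $D(0)<0$, and $D\le0$ on $[\rho,1]$. A positive maximum would therefore occur at some $y\in(0,\rho)$ with $\Pr(\rho B>y)=\Pr(Y_0>y)$. At such a point $D(y)=\Lambda(y)-W(y)$, where
$$\Lambda(y)=\rho\,\mathbb E[(B-\theta)\mathbf 1\{\rho B>y\}],\qquad W(y)=\mathbb E[(Y_0-\rho\theta)\mathbf 1\{Y_0>y\}].$$
We show that $\Lambda\le W$ on $(0,\rho)$.

**An upper bound for $\Lambda$.** Put $x=y/\rho$, and write $\mathrm B$ for the beta function. Direct integration gives
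$$\Lambda(y)=\frac{2\rho}{n}\,\frac{x^{k/2}(1-x)^{(n-k)/2}}{\mathrm B(k/2,(n-k)/2)}.$$
The remainder in Stirling's formula for the log-gamma function is positive and decreasing. Hence
$$\frac1{\mathrm B(a,b)}\le\sqrt{\frac{ab}{2\pi(a+b)}}\,\frac{(a+b)^{a+b}}{a^ab^b}.$$
It follows that
$$\Lambda(y)\le A_0\Big[\Big(\frac x\theta\Big)^\theta\Big(\frac{1-x}{1-\theta}\Big)^{1-\theta}\Big]^{n/2},\qquad A_0=\rho\sqrt{\frac{\theta(1-\theta)}{\pi n}}.$$
By weighted AM–GM, the bracket is at most $1$. By the same inequality, it is also at most
$$e^\theta(x/e+1-x)=e^\theta(1-y)\le\frac{1-y}{1-\theta}.$$
This step determines the value of $\rho$. We obtain
$$\Lambda(y)\le A_0\min\Big\{1,\Big(\frac{1-y}{1-\theta}\Big)^{n/2}\Big\}.\tag{14}$$

**A lower bound for $W$ above the mean.** Let $\theta\le y<1$, and put $u=(y-\alpha)/(1-\alpha)\ge1/n$. Write $b_n=1/\mathrm B(\frac12,\frac{n-1}2)$. Since
$$\frac{2b_n}{n-1}=\mathbb E|\zeta_1|=\frac{\mathbb E|g_1|}{\mathbb E\|g\|_2}\ge\sqrt{\frac{2}{\pi n}},$$
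we have $b_n^2\ge(n-1)^2/(2\pi n)$.

Splitting $Y_0-\rho\theta=(Y_0-\theta)+\theta/e$ gives
$$W(y)=\frac{2(1-\alpha)b_n}{n}\,u^{1/2}(1-u)^{(n-1)/2}+\frac{\theta b_n}{e}\int_u^1v^{-1/2}(1-v)^{(n-3)/2}dv.$$
Under the density proportional to $(1-v)^{(n-3)/2}$ on $[u,1]$, the mean of $v$ is $u+2(1-u)/(n+1)\le3u$. By Jensen's inequality, the integral is at least
$$\frac{2}{n-1}(1-u)^{(n-1)/2}(3u)^{-1/2}.$$
Apply $(a+b)^2\ge4ab$ to the two terms of $W$, and use $(1-\alpha)(n-1)=n(1-\theta)$. This yields
$$W(y)^2\ge\frac{8}{\sqrt3\,e}\,\frac{\theta(1-\theta)}{\pi n}(1-u)^{n-1}.$$
Meanwhile $(1-y)/(1-\theta)=n(1-u)/(n-1)\le1$, and $(n/(n-1))^{n-1}\le e$. So
$$A_0^2\Big(\frac{1-y}{1-\theta}\Big)^n\le e\rho^2\,\frac{\theta(1-\theta)}{\pi n}(1-u)^{n-1}.$$
Because $(e-1)^2<8/\sqrt3$, the function $W$ dominates the right side of (14) on $[\theta,1)$. In particular, $W(\theta)\ge A_0$.

**Below the mean.** The function $W$ is nondecreasing up to $\rho\theta$ and nonincreasing afterward. Since $k\ge1$ and $e-1<\sqrt\pi$,
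$$A_0\le\frac{\rho\theta}{\sqrt\pi}\le\frac\theta e=W(0).$$
Thus $W\ge\min(W(0),W(\theta))\ge A_0$ on $[0,\theta]$. Together with (14), this proves the comparison.

**Sharpness.** Suppose the comparison holds at all widths with a constant $\rho'$. By conditioning on the radius, it then holds for Gaussian inputs. Let $Z$ be a projector of rank $k$, and let $Q$ have squared singular values $(1,\alpha,\dots,\alpha)$. For $H(r)=e^{tr^2/2}-1$ with $0<t<1$, we obtain $t\rho'<1$ and
$$(1-t\rho')^{-k/2}\le(1-t)^{-1/2}(1-t\alpha)^{-(n-1)/2}.$$
Let $n\to\infty$, take $k$th roots, and let $k\to\infty$. This gives $1-t\rho'\ge e^{-t}$. Letting $t\uparrow1$ shows that $\rho'\le1-1/e$. ∎

## D. Newton–Schulz Iterations and Power Maps

### D.1 A stopped iteration is comparable to clipping

Put $\kappa=\Phi'(0)$. We first find $c_1,c_2>0$, depending only on $\Phi$, such that
$$c_1\min(\kappa^Tx,1)\le\Phi^{\circ T}(x)\le c_2\min(\kappa^Tx,1)\qquad(0\le x\le1,\ T\ge0).\tag{15}$$

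Since $\Phi$ is odd, there is $\delta\in(0,1]$ such that $\Phi(x)\ge\sqrt\kappa\,x$ and $|\log(\Phi(x)/(\kappa x))|\le x$ on $(0,\delta]$. For $x>0$, write $x_T=\Phi^{\circ T}(x)$, and let $T_0$ be the first time at which $x_T>\delta$.

The iterates before $T_0$ grow geometrically, so their sum is at most $L=\delta/(1-\kappa^{-1/2})$. Hence
$$e^{-L}\le \frac{x_T}{\kappa^Tx}\le e^L\qquad(T\le T_0).$$
From time $T_0$ onward, the orbit stays in $[\delta',b]$, where $\delta'=\min(\delta,\min_{[\delta,b]}\Phi)>0$. At these times we also have $\kappa^Tx\ge e^{-L}\delta$. These bounds, together with $x_T\le b$, prove (15).

Let $\lambda\le\sigma_1\le\|G\|_F$ be the clipping level of the matrix $Z$ in Section 4. Choose $T\ge0$ with $\tau=\kappa^T\lambda/\|G\|_F\in[1,\kappa)$. By (15),
$$c_1\min(\sigma_i/\lambda,1)\le\Phi^{\circ T}(\sigma_i/\|G\|_F)\le\kappa c_2\min(\sigma_i/\lambda,1).$$
After rescaling, (8) applies with $\beta=c_1/(\kappa c_2)$. This proves Theorem 4.2(b) with $c_\Phi=\rho\beta^2$.

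**The cubic iteration.** Here $\kappa=3/2$ and
$$1-\Phi(x)^2=(1-x^2)^2(1-x^2/4).$$
Comparing derivatives gives $\operatorname{artanh}\Phi(x)\ge\kappa\operatorname{artanh}x$ on $[0,1)$. Therefore
$$\tanh(\kappa^Tx)\le\Phi^{\circ T}(x)\le\min(\kappa^Tx,1).$$
Choose $T$ so that $\tau\in[0.81,1.215)$. Concavity of $\tanh$ allows $\beta=\tanh\tau/\max(\tau,1)$. This exceeds $2/3$, since $\tanh0.81>0.669$ and $\tanh(1.215)/1.215>0.689$. Finally, $4\rho/9>1/4$. ∎

### D.2 Every power map loses a polynomial factor

In example (2), take $k\ge2$. The cost is a constant multiple of $N(Q)^{2k}$, where $N(Q)=(\mathbb E\|Qg\|_2^{2k})^{1/(2k)}$. For $\langle G,Q\rangle>0$, the best gain on the ray through $Q$ is therefore a fixed multiple of
$$\mathcal A(Q)^{2k/(2k-1)},\qquad\mathcal A(Q)=\frac{\langle G,Q\rangle}{N(Q)}.$$
The exponent exceeds one, so the fraction of $V$ earned on this ray is at most $\mathcal A(Q)/\max\mathcal A$.

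Unit lengths on the first $k$ directions give $N^{2k}=k(k+2)\cdots(3k-2)\le(3k)^k$. Hence $\max\mathcal A\ge\sqrt{k/3}$. For every $Q$, Jensen's inequality and the bound $\mathbb Eg_1^{2k}\ge k!\ge(k/e)^k$ give
$$N(Q)\ge\max\big\{\|Q\|_F,\ \sqrt{k/e}\,\|Q\|_{\rm op}\big\}.$$

Let $Q$ have lengths $\sigma_i^\gamma$. Then
$$\langle G,Q\rangle\le k^{2(1+\gamma)/3}+k+k^{1-\gamma},\qquad N(Q)\ge\max\Big\{\frac{k^{1-\gamma}}{\sqrt2},\ \frac{k^{1/2+2\gamma/3}}{\sqrt e}\Big\}.$$
If $\gamma\le0$, then $\mathcal A(Q)\le3\sqrt2$. If $\gamma\ge0$, then
$$\frac{\mathcal A(Q)}{\sqrt k}\le\sqrt e\,k^{-1/3}+2\sqrt e\,\min\{k^{-2\gamma/3},\,k^{\gamma-1/2}\}.$$
The minimum is largest at $\gamma=3/10$, where it equals $k^{-1/5}$. In both cases the fraction of $V$ is $O(k^{-1/5})=O(n^{-1/10})$. This proves Theorem 4.2(c). ∎
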